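\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\subst}{\trianglerighteq}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{The Ordinal Maximin Share for Almost All Entitlements:\\
Small Items and Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An allocation of indivisible items is \emph{ordinal-maximin-share (OMMS) fair} if every agent, with entitlement $t_i$, gets her $l$-out-of-$d$ maximin share for all $l/d\leq t_i$.
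Segal-Halevi asked whether such an allocation always exists when the agents have the same additive valuation.
We show that it may not exist, even with three agents and arbitrarily small items.
Our main result is that, for \emph{almost every} entitlement vector, it does exist for every common additive valuation in which the items are sufficiently small.
The reason is that $l_i$-out-of-$d_i$ shares of a common additive valuation can be given simultaneously whenever the fractions $l_i/d_i$ are at least $\tau$, their sum is at most $1-\sigma$, and each $d_i$ exceeds a fixed polynomial in $1/\tau$ and $\log(1/\sigma)$.
The slack may thus be smaller than any inverse power of the $d_i$.
We show that some power of $\log(1/\sigma)$ is necessary, that the same condition is insufficient for agents with different valuations, and that with many agents the restriction to small items cannot be dropped.
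\end{abstract}

\section{Introduction}
The \emph{$l$-out-of-$d$ maximin share} (MMS) was defined by \citet{bnt21}, extending an idea of \citet{budish11}.
It is the value that a person can secure by splitting a set of items into $d$ parts and keeping the $l$ least valuable ones.

Suppose Alice, Bob and Carl inherit a collection of items. They agree on the value of each item, and the value of a bundle is the sum of its items' values.
The will gives $1/2$ to Alice, $1/3$ to Bob and $1/6$ to Carl.
Bob can reasonably demand his $1$-out-of-$3$ MMS, and also his $l$-out-of-$d$ MMS for any other fraction $l/d\leq 1/3$.
An allocation that meets all such demands of all heirs is called \emph{OMMS-fair}.
\citet{sh19} determined which of these demands imply which others, and asked whether an OMMS-fair allocation always exists.
The question was raised again by \citet{css22}.
The answer is yes when the entitlements are equal, and also when there are two agents \citep{bef21}.

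For our three heirs the answer is no.
Arrange $36$ items in a $2\times 3\times 6$ box.
Their values can be chosen so that the two large slices of the box are worth exactly $1/2$ each, the three medium slices exactly $1/3$ each, and the six thin slices very nearly $1/6$ each, while only unions of parallel slices come as close to these numbers.
Slices in different directions intersect, so all three heirs must use thin slices.
Now let one thin slice be worth slightly more than $1/6$ and the others slightly less.
Then Alice and Bob both need that one slice.
The same can be done with arbitrarily small items, and for a dense set of rational entitlements (Proposition~\ref{prop:rational}).

In this example the three fractions add up to exactly $1$.
For typical entitlements this cannot happen, since they are irrational. Some slack then remains, whichever fractions the heirs choose.
Is the slack of any use?

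At first sight it is far too small.
An irrational number has infinitely many fractions $l/d$ within $1/d^2$ below it, whereas a partition into $d$ equal parts may contain items of value about $1/d$.
For instance, the demands $34$-out-of-$101$, $33$-out-of-$100$ and $33$-out-of-$99$ leave a slack of $1/30300$, and a single item may be worth $300$ times as much.
Making the items smaller only brings larger values of $d$ into play.
So methods that are fair ``up to one item'' do not answer the question, however small the items are.

We prove that a much smaller slack suffices.
For agents with the same additive valuation:
\begin{itemize}
\item If the fractions $l_i/d_i$ are bounded below by a constant, and the smallest denominator $d$ is large, then a slack of $\exp(-c\,d^{1/6})$, for a suitable constant $c>0$, is enough to meet all the demands exactly (Theorem~\ref{thm:slack}).
\item Hence, for almost every entitlement vector, all OMMS conditions outside a fixed finite list can always be met together. If every item is worth at most an $\varepsilon$ fraction of the total, where $\varepsilon>0$ depends only on the entitlements, then a fully OMMS-fair allocation exists (Theorem~\ref{thm:main}).
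\end{itemize}
Both results rest on a lemma about subset sums, proved in Section~\ref{sec:subst}.
Roughly, it says that a random union of parts can be replaced by an almost identically valued bundle, which is at least as good and lies inside a slightly denser random set of items.
Each agent can therefore be served from a private region, and it no longer matters that the agents' partitions cross.

Section~\ref{sec:negative} shows the limits of these results.
With large items and many agents, OMMS-fairness fails on an open set of entitlements.
A slack of $\exp(-O(d^2\log d))$ may be insufficient.
And if the agents disagree on the values, even a slack of order $1/d^2$ may be insufficient.

\section{Notation}
There is a finite set $\M$ of items and there are $n\geq 2$ agents.
Except in Proposition~\ref{prop:different}, all agents have the same non-negative additive valuation $V$.
An \emph{allocation} is a partition $(X_1,\ldots,X_n)$ of $\M$.

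For integers $1\leq l\leq d$, let $\mu(l,d)$ be the maximum, over all partitions of $\M$ into $d$ possibly empty parts, of the total value of the $l$ least valuable parts.
We have $\mu(l,d)\leq \frac{l}{d}V(\M)$, with equality if $\M$ can be split into $d$ parts of equal value.

We call a pair $(l,d)$ a \emph{claim}.
An allocation \emph{satisfies} the claims $(l_1,d_1),\ldots,(l_n,d_n)$ if $V(X_i)\geq\mu(l_i,d_i)$ for all $i$.
These claims are \emph{feasible} if such an allocation exists for every $\M$ and $V$.
Their \emph{slack} is $1-\sum_i l_i/d_i$.

An \emph{entitlement vector} is a vector $\mathbf{t}=(t_1,\ldots,t_n)$ of positive numbers with sum $1$.
The term ``almost every'' refers to Lebesgue measure on the set of these vectors.
An allocation is \emph{OMMS-fair} if $V(X_i)\geq\mu(l,d)$ for all $i$ and all claims with $l/d\leq t_i$.

We use the dominance lemma of \citet[Lemma 3.1]{sh19}: if $d'=qd-r$ with $q\geq1$ and $0\leq r<d$, and $ql-\min(l,r)\geq l'$, then $\mu(l,d)\geq\mu(l',d')$.
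Since $ql-\min(l,r)\geq d'l/d-d$, it implies
\begin{align}
\label{eq:dom}
\frac{l}{d}\geq\frac{l'}{d'}+\frac{d}{d'}
\quad\Longrightarrow\quad
\mu(l,d)\geq\mu(l',d').
\end{align}

A \emph{$\rho$-sample} of a finite collection contains each of its members independently with probability $\rho$.
We write $[k]:=\{1,\ldots,k\}$ and $x^+:=\max(x,0)$, and $\log$ is in base $2$.

\section{Substitution of bundles}
\label{sec:subst}
In this section each item $g$ has, besides its value, a positive integer \emph{price} $p(g)$. Later the price will be a very fine rounding of the value.
Prices are additive, and $h\geq 4$ is an integer with $p(\M)<2^h$.
So there are fewer than $2^h$ items, and bundles have at most $2^h$ different prices.

We call $B$ a \emph{substitute} for $A$, and write $B\subst A$, if
\begin{align*}
p(B)=p(A)\qquad\text{and}\qquad V(B)\geq V(A).
\end{align*}

\begin{lemma}
\label{lem:subst}
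Let $\delta\in(0,1/2]$, and let $\cQ$ be a family of fewer than $2^h$ pairwise disjoint, possibly empty bundles, called parts.
There is a subfamily $\cG$, omitting at most $2\cdot10^5\,h^6/\delta^3$ parts, with the following property for every $t\in[\delta,1-\delta]$.

Let $S$ be the union of a $t$-sample of $\cG$, and let $F$ be an independent $(t+\delta)$-sample of $\M$.
Then, with probability at least $1-2^{-4h}$, some subset of $F$ is a substitute for $S$.
\end{lemma}

As an illustration, let the parts be single items with equal prices and distinct values.
If no part is omitted, then with constant probability the best item is in $S$ but not in $F$, and its loss may be impossible to make up.
If the few best items are omitted, they never belong to $S$ but are still available to $F$.
Since $F$ is denser than $S$, each item of $S$ is then likely to be matched to a better item of $F$.
In general no two items need have the same price, and items must be exchanged in groups.

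The proof uses three auxiliary lemmas.
The first one replaces all but a few items of a random set.

\begin{lemma}
\label{lem:almost}
Let $L\subseteq\M$.
Put each item of $L$, independently, in $Y$ with probability $a$, in $W$ with probability $b\geq a+\delta/2$, and in neither set otherwise.
For every integer $k\geq1$, with probability at least $1-2^he^{-\delta k}$ there is $X\subseteq Y\cup W$ with $X\subst Y$ and $|X\cap Y|<k$.
\end{lemma}
\begin{proof}
We may assume $a>0$. Condition on $Z:=Y\cup W$.
Then $Y$ is a $\theta$-sample of $Z$, where $\theta=a/(a+b)\leq 1/2-\delta/4$.
Fix a price, and let $\cA$ be the family of sets $Y\subseteq Z$ of this price for which no suitable $X$ exists.
It suffices to prove $\Pr[Y\in\cA]\leq e^{-\delta k}$. Assume that $\cA$ is non-empty.

Of any two sets $Y,Y'\in\cA$, possibly equal, one is a substitute for the other. Hence $|Y\cap Y'|\geq k$.

We generate two sets $Y,Y'$, each distributed as a $\theta$-sample conditioned to lie in $\cA$, one item at a time.
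Let $x_g$ be the conditional probability that $g\in Y$ given the earlier decisions on $Y$, and define $x'_g$ similarly for $Y'$.
Draw $\xi$ uniformly from $[0,1]$. Put $g$ in $Y$ if $\xi\leq x_g$, and in $Y'$ if $1-\xi\leq x'_g$.
The probability that $g$ enters both sets is
\begin{align*}
(x_g+x'_g-1)^+\leq(x_g-\tfrac12)^++(x'_g-\tfrac12)^+ .
\end{align*}
Let $\mathrm{KL}(x\|\theta)$ be the relative entropy, in nats, between coins of biases $x$ and $\theta$.
By Pinsker's inequality and $(u+w)^2\geq4uw$,
\begin{align*}
\mathrm{KL}(x\|\theta)\geq2(x-\theta)^2\geq8(\tfrac12-\theta)(x-\tfrac12)^+\geq2\delta(x-\tfrac12)^+ .
\end{align*}
By the chain rule, $\sum_g\E\,\mathrm{KL}(x_g\|\theta)=\ln(1/P)$, where $P$ is the probability that a $\theta$-sample lies in $\cA$. The same holds for the $x'_g$.
Therefore $k\leq\E|Y\cap Y'|\leq\ln(1/P)/\delta$.
\end{proof}

The remaining items will be removed one by one, each together with a few helpers.
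For $q\in(0,1/3]$, a \emph{$q$-trial} colors each item of $\M$, independently, red with probability $q$ and blue with probability $2q$, and otherwise leaves it uncolored.
Given a \emph{pool} $P\subseteq\M$, an item $g$ is \emph{replaceable} in the trial if there are a set $A\subseteq P\setminus\{g\}$ of red items and a set $B\subseteq\M\setminus\{g\}$ of blue items with
\begin{align*}
B\subst A\cup\{g\}.
\end{align*}
This event does not depend on the color of $g$.
If its probability is less than $1/2$, we call $g$ \emph{$q$-rigid for $P$}.
Additional red or blue items can only help, so a rigid item stays rigid when $q$ or $P$ is made smaller.

\begin{lemma}
\label{lem:rigid}
Let $g_1,\ldots,g_r$ be distinct items such that each $g_j$ is $q$-rigid for $\{g_{j+1},\ldots,g_r\}$.
Then $r\leq2h/q$.
\end{lemma}
\begin{proof}
Run a $q$-trial, with red set $Y$ and blue set $W$.
Let $T$ be the set of those $g_j$ that are red and are not replaceable with the pool $\{g_{j+1},\ldots,g_r\}$.
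Then $\E|T|\geq rq/2$.

Suppose some $X\subseteq T\cup W$ other than $T$ satisfies $X\subst T$.
Prices are positive, so $T\setminus X$ is non-empty.
The set $X\setminus T$ is blue and is a substitute for $T\setminus X$.
So the first item of $T\setminus X$ is replaceable, a contradiction.
Hence $T$ is the unique most valuable subset of $T\cup W$ with price $p(T)$.

It follows that the map $(Y,W)\mapsto(Y\setminus T,\,W\cup T,\,p(T))$ is injective.
The outcome $(Y\setminus T,W\cup T)$ is $2^{|T|}$ times as likely as $(Y,W)$, and there are at most $2^h$ prices.
Summing over all outcomes gives $\E\,2^{|T|}\leq2^h$.
By Jensen's inequality, $\E|T|\leq h$.
\end{proof}

We now pass from items to parts. Fix the parameters
\begin{align*}
s:=7h,\qquad k:=\lceil s/\delta\rceil,\qquad K:=12ksh/\delta,\qquad\rho:=\delta/(2s).
\end{align*}
A part $Q$ is \emph{light for} a family $\cS$ of parts if its items can be numbered so that, for every $j$, the $j$-th item is not $\frac{1}{Kj}$-rigid for the pool $Q\cup\bigcup\cS$.
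Otherwise $Q$ is \emph{heavy for} $\cS$.
A light part stays light when $\cS$ grows.

\begin{lemma}
\label{lem:heavy}
Let $Q_1,\ldots,Q_r$ be distinct parts such that each $Q_i$ is heavy for $\{Q_{i+1},\ldots,Q_r\}$.
Then $r\leq8Kh^2$.
\end{lemma}
\begin{proof}
Let $R_{i,j}$ be the set of items of $Q_i$ that are $\frac1{Kj}$-rigid for $Q_i\cup\cdots\cup Q_r$.
These sets grow with $j$.
If $|R_{i,j}|<j$ for all $j\leq|Q_i|$, then numbering $R_{i,1}$ first, then $R_{i,2}\setminus R_{i,1}$, and so on, shows that $Q_i$ is light.
So $|R_{i,j}|\geq j$ for some $j<2^h$.
Rounding $j$ up to a power of two, we get $J_i\in\{1,2,4,\ldots,2^h\}$ with $|R_{i,J_i}|\geq J_i/2$.

Fix $J$, and list the items of the sets $R_{i,J}$ with $J_i=J$, in increasing order of $i$.
Each listed item is $\frac1{KJ}$-rigid for the set of items listed after it.
By Lemma~\ref{lem:rigid}, the list has length at most $2hKJ$.
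So at most $4Kh$ indices have $J_i=J$, and $r\leq4Kh(h+1)\leq 8Kh^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subst}]
~
\step{Choosing $\cG$.}
Start with $\cQ$.
As long as some remaining part is heavy, with probability more than $1/2$, for a $\rho$-sample of the other remaining parts, delete it.
Let $Q_1,\ldots,Q_r$ be the deleted parts, in order, and let $\cG$ be the rest.

To bound $r$, draw one $\rho$-sample $\cS$ of $\cQ$.
Consider those $Q_i$ that belong to $\cS$ and are heavy for $\cS\setminus\{Q_1,\ldots,Q_i\}$.
Their expected number is at least $r\rho/2$, and they always form a sequence as in Lemma~\ref{lem:heavy}.
Since $k\leq 8h/\delta$, we get $r\leq16Kh^2/\rho\leq2\cdot10^5h^6/\delta^3$.

\step{Forming layers.}
Call the parts in the $t$-sample \emph{selected}.
Independently, assign each part of $\cG$ a uniformly random \emph{side} $c\in\{1,2\}$.
Let $\cS_c$ be the family of selected parts of side $c$.

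Fix a part $Q$ and condition on its side $c$.
Then $\cS_{3-c}$ is a $(t/2)$-sample of $\cG\setminus\{Q\}$.
Since $t/2\geq s\rho$, it can be coupled to contain $s$ independent $\rho$-samples.
By the choice of $\cG$, the part $Q$ is heavy for $\cS_{3-c}$ with probability at most $2^{-s}$.
So the following holds except with probability $2^{h-s}$:
\begin{quote}
(a) For $c=1,2$, every part of side $c$ is light for $\cS_{3-c}$.
\end{quote}
Number the items of each part $Q$ of side $c$, selected or not, by a fixed rule that depends only on $Q$ and $\cS_{3-c}$, and that witnesses lightness whenever $Q$ is light.
The \emph{layer} $L_{c,j}$ consists of the $j$-th items of the parts of side $c$.
Given the sides and $\cS_{3-c}$, this layer is fixed, and its items belong to $S$ independently with probability $t$.

\step{Splitting $F$.}
Independently of the above, give each item of $\M$ at most one color, independently of the other items.
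It is green with probability $t+\delta/2$.
For each index $(c,j,u,w)\in[2]\times[2^h]\times[k]\times[s]$ there is a separate shade of red, of probability $\frac1{Kj}$, and a separate shade of blue, of probability $\frac2{Kj}$.
The two shades of one index form a $\frac1{Kj}$-trial.
All the shades together have probability
\begin{align*}
\frac{6ks}{K}\sum_{j\leq2^h}\frac1j\leq\frac{6ksh}{K}=\frac\delta2 .
\end{align*}
So we may couple the coloring with $F$ so that all colored items are in $F$.
It remains to find a colored substitute for $S$.

\step{Replacing most items.}
For a layer $L$, let $Y_L$ be the set of items of $L\cap S$ that are neither green nor red, and let $W_L$ be the set of green items of $L\setminus S$.
An item of $L$ is in $Y_L$ with probability $a\leq t(1-t-\delta/2)$, and in $W_L$ with probability $b=(1-t)(t+\delta/2)\geq a+\delta/2$.
There are fewer than $2^h$ non-empty layers.
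By Lemma~\ref{lem:almost}, the following holds except with probability $2^{2h}e^{-\delta k}\leq2^{2h-s}$:
\begin{quote}
(b) For every layer $L$ there is $X_L\subseteq Y_L\cup W_L$ with $X_L\subst Y_L$ and $|X_L\cap Y_L|<k$.
\end{quote}
In $S$, replace every $Y_L$ by $X_L$.
The layers are disjoint and each $W_L$ is disjoint from $S$, so the result is a set $S'\subst S$.
It contains all red items of $S$.
Call the items of the sets $X_L\cap Y_L$ \emph{stray}.
They belong to $S$, and they are exactly the items of $S'$ that are neither green nor red.

\step{Replacing the stray items.}
Condition on the sides and the selection, and assume (a).
Let $g\in L_{c,j}$ belong to the part $Q$, and let $u\in[k]$.
In each of the $s$ trials $(c,j,u,w)$, $w\in[s]$, the item $g$ is replaceable with the pool $Q\cup\bigcup\cS_{3-c}$ with probability at least $1/2$.

The $s$ failure events are decreasing functions of disjoint sets of (item, color) indicators.
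These indicators are negatively associated, so the probability that all the failures occur is at most the product of their probabilities \citep{dr98}.
Hence the following holds except with probability $2^{2h-s}$:
\begin{quote}
(c) For every layer $L_{c,j}$, every $g\in L_{c,j}$ and every $u\leq\min(k,|L_{c,j}|)$, the item $g$ is replaceable, with the above pool, in some trial $(c,j,u,w)$.
\end{quote}

Assume (a), (b) and (c).
Within each layer, give the stray items distinct indices $u=1,2,\ldots$.
Then every stray item $g$ has a trial of its own, which yields a red set $A_g$ and a blue set $B_g$ with $B_g\subst A_g\cup\{g\}$.
Since $g\in S$, its pool is contained in $S$, so $A_g\subseteq S'$.
The sets $A_g\cup\{g\}$ are pairwise disjoint, since they use different shades and stray items are not red.

Remove all these sets from $S'$. Only green and red items remain.
Now add the sets $B_g$, which are blue and pairwise disjoint.
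The result is a colored substitute for $S'$, and hence for $S$.
The total failure probability is at most $3\cdot2^{-5h}\leq2^{-4h}$.
\end{proof}

\section{Satisfying all claims}

\begin{theorem}
\label{thm:slack}
There is an absolute constant $C$ such that the following holds for all $\tau,\sigma\in(0,1/2]$.
Let $(l_1,d_1),\ldots,(l_n,d_n)$ be claims with slack at least $\sigma$ such that, for all $i$,
\begin{align*}
\frac{l_i}{d_i}\geq\tau
\qquad\text{and}\qquad
d_i\geq D:=C\,\tau^{-14}\log^6\frac1{\sigma\tau}.
\end{align*}
Then the claims are feasible for agents with the same additive valuation.
\end{theorem}

All agents but one will be served by Lemma~\ref{lem:subst}, and the last agent will take the rest.
The lemma may omit an agent's worst parts, so she may receive noticeably more than her share.
We make up for this by the choice of the last agent.

\begin{proof}
We may assume $V(\M)=1$. Note that $n\leq1/\tau$.

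\step{Bounding the instance.}
Let $D_1:=\lceil\max(D,4n/\sigma)\rceil$ and $D_2:=4nD_1/\sigma$.
Replace every claim with $d_i>D_2$ by $(l,D_1)$, where $l:=\lceil(\frac{l_i}{d_i}+\frac\sigma{4n})D_1\rceil$.
By \eqref{eq:dom} the new claim is at least as strong, and its fraction is larger by at most $\sigma/(2n)$.
So from now on $D\leq d_i\leq D_2$, and the fractions $f_i:=l_i/d_i$ satisfy $f_i\geq\tau$ and $\sum_if_i\leq1-\sigma/2$.

Fix for each agent $i$ a partition attaining $\mu(l_i,d_i)$.
Glue together items that lie in the same part in all $n$ partitions.
The partitions are unaffected, and at most $D_2^n$ items remain.

Let $\lambda:=\sigma/(2nD_2^n)$ and $p(g):=\lfloor V(g)/\lambda\rfloor+1$.
Since $V(g)<\lambda p(g)\leq V(g)+\lambda$,
\begin{align}
\label{eq:close}
X\subst S\quad\Longrightarrow\quad V(S)\leq V(X)\leq V(S)+\frac\sigma{2n}.
\end{align}
Let $h$ be the least integer with $2^h>3nD_2^n/\sigma$. Then $p(\M)$, $n$ and all the $d_i$ are less than $2^h$.
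Let $\delta:=\tau^2/2$ and $R:=2\cdot10^5h^6/\delta^3$.
We have $h=O(\tau^{-1}\log\frac1{\sigma\tau}\cdot\log C)$, so $R=O(\tau^2D\cdot\log^6C/C)$.
Choose $C$ so large that $R\leq\tau^2D/16$ and $\tau D\geq8$.

\step{Choosing parts for one agent.}
Fix an agent and drop the index $i$.
Let $q_1\leq\cdots\leq q_d$ be the values of her parts.
Define her \emph{deficit} as $x:=\sum_{j\leq l}(q_l-q_j)$, and the \emph{excess} of part $j$ as $e_j:=(q_j-q_l)^+$.
Let $\bar e$ be the average excess of the $d$ parts.
Since $1=dq_l-x+d\bar e$,
\begin{align}
\label{eq:deficit}
l(q_l+\bar e)=f(1+x),
\qquad
\mu(l,d)=lq_l-x\leq f(1+x)-x .
\end{align}

Discard the last $\lfloor\tau d/4\rfloor\geq\tau d/8$ parts, and let $\xi$ be the smallest excess among them.
As $l\leq(1-\tau)d$, the first $l$ parts are not discarded.
Apply Lemma~\ref{lem:subst} to the remaining parts. It gives a family $\cG$ with $|\cG|\geq(1-\tau/2)d$.

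At least $l-R\geq\tau d/2$ parts in $\cG$ have excess $0$, and the others have excess at most $\xi$.
So the average excess in $\cG$ is at most $(1-\tau/2)\xi$.
Outside $\cG$ there are at least $\tau d/8$ parts, and all but $R\leq\tau^2d/16$ of them have excess at least $\xi$.
So the average excess outside $\cG$ is at least $(1-\tau/2)\xi$.
Hence the average excess in $\cG$ is at most $\bar e$.

Call a subfamily of $\cG$ \emph{good} if it has exactly $l$ parts and its total excess is at most $l\bar e$.
By \eqref{eq:deficit}, the union $S$ of a good subfamily satisfies
\begin{align}
\label{eq:good}
\mu(l,d)\leq V(S)\leq f(1+x).
\end{align}
Let $f':=l/|\cG|$. Then $\tau\leq f'\leq f/(1-\tau/2)\leq 1-\tau/2$, so $f'\in[\delta,1-\delta]$.
An $f'$-sample of $\cG$ has exactly $l$ parts with probability at least $1/(|\cG|+1)$, since $l$ is its most likely size.
In every cyclic order of $\cG$, some $l$ consecutive parts form a good subfamily.
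Averaging over cyclic orders, a uniformly random subfamily of size $l$ is good with probability at least $1/|\cG|$.
So the sample is good with probability at least $2^{-2h}$.

Conditioned on this event, the failure probability in Lemma~\ref{lem:subst} is at most $2^{-2h}<1/n$.
We can therefore fix a set $S$ satisfying \eqref{eq:good} such that an $(f'+\delta)$-sample of $\M$ contains a substitute for $S$ with probability more than $1-1/n$.

\step{Allocating.}
Let $z$ be an agent with the largest deficit $x_z$. We have
\begin{align*}
\sum_{i\neq z}(f'_i+\delta)\leq\frac{1-\tau}{1-\tau/2}+\frac\tau2\leq1 .
\end{align*}
So we can draw pairwise disjoint sets $F_i$, for $i\neq z$, such that each $F_i$ is an $(f'_i+\delta)$-sample of $\M$.
With positive probability, each $F_i$ contains a substitute $X_i$ for $S_i$.
Give $X_i$ to agent $i$. By \eqref{eq:good}, her claim is satisfied.

Give all other items to $z$. By \eqref{eq:close}, \eqref{eq:good} and \eqref{eq:deficit},
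\begin{align*}
V(X_z)&\geq1-\sum_{i\neq z}f_i(1+x_i)-\frac\sigma2
\geq1-\Big(1-f_z-\frac\sigma2\Big)(1+x_z)-\frac\sigma2\\
&\geq f_z(1+x_z)-x_z\geq\mu(l_z,d_z).\qedhere
\end{align*}
\end{proof}

We return to entitlements.
Call $\mathbf t$ \emph{Diophantine} if there are $c\in(0,1/2]$ and $\kappa\geq1$ such that, for all $i$ and all integers $l\geq0$ and $d\geq1$,
\begin{align}
\label{eq:dioph}
\frac ld<t_i\quad\Longrightarrow\quad t_i-\frac ld\geq\frac c{d^{\kappa}} .
\end{align}
This holds whenever no $t_i$ is a Liouville number.
In particular, it holds for all rational vectors, all algebraic vectors, and almost all vectors.

\begin{theorem}
\label{thm:main}
For every Diophantine entitlement vector $\mathbf t$ there are an integer $d_0$ and a number $\varepsilon>0$ such that the following hold for every $\M$ and every common additive valuation $V$.

(a) Some allocation satisfies $V(X_i)\geq\mu(l,d)$ for all $i$ and all claims with $l/d<t_i$ and $d\geq d_0$.

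(b) If every item is worth at most $\varepsilon V(\M)$, then the same allocation satisfies $V(X_i)\geq\mu(l,d)$ for all $i$ and all claims with $l/d<t_i$.

In particular, for almost every $\mathbf t$, an OMMS-fair allocation exists whenever every item is worth at most $\varepsilon V(\M)$.
\end{theorem}
\begin{proof}
Assume $V(\M)=1$. Taking $l=0$ and $d=1$ in \eqref{eq:dioph} gives $t_i\geq c$.
Let $\tau:=c/2$, and choose $d_0\geq2/c$ such that
\begin{align*}
d\geq C\tau^{-14}\log^6\frac{d^\kappa}{c\tau}\qquad\text{for all }d\geq d_0 .
\end{align*}

(a) The function $\mu$ takes finitely many values.
For each $i$, choose a claim $(l_i,d_i)$ that maximizes $\mu$ subject to $l/d<t_i$ and $d\geq d_0$.
We may take $l_i$ as large as possible for this $d_i$, so $l_i/d_i\geq t_i-1/d_0\geq\tau$.
Let $d:=\min_id_i$.
By \eqref{eq:dioph}, the slack is at least $\sigma:=c/d^\kappa$.
By the choice of $d_0$, Theorem~\ref{thm:slack} applies.

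(b) Let $\eta:=c/d_0^\kappa$, $d^*:=\lceil2/\eta\rceil\geq d_0$ and $\varepsilon:=\eta/(2d^*)$.
Every claim with $l/d<t_i$ and $d<d_0$ has $\mu(l,d)\leq l/d\leq t_i-\eta$.
Let $l^*$ be the largest integer with $l^*/d^*<t_i$, so that $l^*/d^*\geq t_i-\eta/2$.
Build $d^*$ parts by adding the items one by one, each to a currently least valuable part.
The values of the parts differ by at most $\varepsilon$, so each is at least $1/d^*-\varepsilon$.
By (a),
\begin{align*}
V(X_i)\geq\mu(l^*,d^*)\geq l^*/d^*-d^*\varepsilon\geq t_i-\eta .
\end{align*}

Finally, almost every $\mathbf t$ is Diophantine and has only irrational entries.
For such $\mathbf t$, the conditions $l/d\leq t_i$ and $l/d<t_i$ are the same.
\end{proof}

For most entitlements, polynomially small items suffice.

\begin{corollary}
There is an absolute constant $C'$ such that the following holds for all $n\geq2$ and $\gamma\in(0,1)$.
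If $\mathbf t$ is uniformly random then, with probability at least $1-\gamma$, an OMMS-fair allocation exists for every common additive valuation in which each item is worth at most $(\gamma/n)^{C'}V(\M)$.
\end{corollary}
\begin{proof}
Let $\kappa:=3$ and $c:=\gamma/(2n^2)$.
The numbers in $(0,1)$ that violate \eqref{eq:dioph} have measure at most $\sum_dc/d^2<2c$, and each $t_i$ has density at most $n$.
So \eqref{eq:dioph} holds with probability at least $1-\gamma$.
In the proof above we can then take $d_0=O(c^{-15})$, which gives $\varepsilon\geq c^{O(1)}$.
\end{proof}

\section{Infeasible claims}
\label{sec:negative}
Three of our four examples use the same set of items.
A \emph{grid} is a set $G=[d_1]\times\cdots\times[d_k]$.
A \emph{slice in direction $j$} is the set of points with a given $j$-th coordinate.
Slices in different directions always intersect.

\begin{lemma}
\label{lem:grid}
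Let $m:=|G|$ and $B:=2(m+1)^m$.
There is an additive valuation on $G$ such that:

(a) every value is a multiple of $\frac1{mB}$, and every item is worth between $\frac1{2m}$ and $\frac3{2m}$;

(b) every slice in direction $j$ is worth $1/d_j$;

(c) every multiset of at most $m$ items whose value is a multiple of $1/m$ is a sum of slices. If it is a set, it is a union of parallel slices.
\end{lemma}
\begin{proof}
Consider the vectors $\mathbf 1_x+\mathbf 1_y-\mathbf 1_{x'}-\mathbf 1_{y'}$, where $x,y\in G$, and $x',y'$ are obtained from $x,y$ by exchanging one coordinate.
They have entries in $\{0,\pm1\}$, and they sum to zero on every slice.
Choose among them a basis $w_0,\ldots,w_{r-1}$ of their span, and let
\begin{align*}
e:=\sum_{j<r}(m+1)^jw_j,\qquad V(x):=\frac{B+e(x)}{mB}.
\end{align*}
For a multiset $X$ of at most $m$ items, $|w_j(X)|\leq m$, so $|e(X)|<B/2$.
This gives (a), and (b) is clear.

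If $V(X)$ is a multiple of $1/m$, then $e(X)=0$.
Then all the $w_j(X)$ vanish, since the first non-zero one would have to be divisible by $m+1$.
Let $\phi$ be the multiplicity function of $X$. We have shown that the effect on $\phi$ of changing one coordinate does not depend on the other coordinates.
Starting from a point where $\phi$ is smallest, we get $\phi(x)=\min\phi+\sum_j\phi_j(x_j)$ with non-negative integer functions $\phi_j$.
So $X$ is a sum of slices. In a set, these slices are disjoint and hence parallel.
\end{proof}

The first example answers the existence question.
It applies to $(\frac12,\frac13,\frac16)$.
For every $n\geq3$ it applies to a dense set of vectors, since $t_1,\ldots,t_{n-1}$ may be given distinct prime denominators.

\begin{proposition}
\label{prop:rational}
Let $t_i=l_i/d_i$ in lowest terms, and suppose that no $n-1$ agents have the same denominator.
Then for every $\varepsilon>0$ there is a common additive valuation, with every item worth at most $\varepsilon V(\M)$, that has no OMMS-fair allocation.
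\end{proposition}
\begin{proof}
Let $d^*:=\max_id_i$.
Take a grid with one direction for each distinct denominator, and one more direction whose length is a large prime exceeding $d^*$.
The last direction makes the items as small as we wish.

Start with the values of Lemma~\ref{lem:grid}, and let $\zeta:=1/(2nmB)$.
Fix one slice $Q$ in the direction of length $d^*$.
Add a total value of $\zeta$ evenly to the items of $Q$, and subtract a total of $\zeta$ evenly from the other items.
The value of every bundle changes by at most $\zeta$, and slices in the other directions keep their values.
So $\mu(l_i,d_i)\geq t_i-\zeta$ for all $i$, and $\mu(l_i,d_i)=t_i$ if $d_i\neq d^*$.

In an OMMS-fair allocation, the new value of $X_i$ is between $t_i-\zeta$ and $t_i+(n-1)\zeta$.
Its old value is therefore within $n\zeta<\frac1{mB}$ of $t_i$, so it equals $t_i$.
By Lemma~\ref{lem:grid}(c), each $X_i$ is a non-empty union of parallel slices.
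The bundles are disjoint, so they all use the same direction.
The length of this direction is divisible by every $d_i$, so it is $d^*$.

Now every bundle that does not contain $Q$ has new value less than $t_i$.
But at least two agents have $d_i\neq d^*$, and both need $t_i$.
\end{proof}

Some assumption on $\mathbf t$ is needed here.
If $n-1$ agents have equal entitlements, take their best claim $(l,d)$ and give them the $(n-1)l$ worst parts of its partition.
This leaves the last agent at least her proportional share, so the allocation is OMMS-fair.

The next example has positive slack.
It shows that, in general, Theorem~\ref{thm:main} needs both the finitely many exceptions in (a) and the small items in (b).

\begin{proposition}
\label{prop:open}
For every sufficiently large $N$, there is a non-empty open set of entitlement vectors for $6N$ agents, and a common additive valuation, such that no vector in the set admits an OMMS-fair allocation.
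\end{proposition}
\begin{proof}
Let $6N-2$ \emph{junior} agents claim $(1,6N+1)$, and let two \emph{senior} agents claim $(1,4N+1)$.
The slack is $\frac1{(6N+1)(4N+1)}>0$, so it suffices to show that these claims are infeasible.

Take the $6\times4$ grid and multiply its values by $6$.
It has six rows worth $1$ and four columns worth $3/2$. All values are multiples of $\frac1{4B}$, and every item is worth at least $1/8$.
Let $\M$ consist of $N$ copies of this grid, one extra item worth $1$, and $6N+1$ \emph{grains} worth $\gamma:=\frac1{2(6N+1)}$ each.
Take $N$ so large that $4\gamma<\frac1{4B}$.

Adding one grain to each row and to the extra item shows that $\mu(1,6N+1)=1+\gamma$.
Taking the columns, and the extra item with all the grains, shows that $\mu(1,4N+1)=3/2$.
The demands add up to $V(\M)-3\gamma$.
So if they are all met, each is exceeded by at most $3\gamma$.

Without its grains, a junior bundle is then worth at most $1$, so it contains a grain.
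Hence no bundle contains more than four grains.
It follows that, without grains, each junior bundle is worth exactly $1$ and each senior bundle exactly $3/2$.

View the grid items of a bundle as a multiset in one copy of the grid.
It has at most $12$ items, and its value is $0$, $1/2$, $1$ or $3/2$.
By Lemma~\ref{lem:grid}(c) it is a sum of rows and columns.
So it is one column for a senior agent, and one row or nothing for a junior agent.

Suppose row $a$ is used $x_a$ times and column $b$ is used $y_b$ times.
Then $x_a+y_b=N$ for all $a,b$, so the four integers $y_b$ are equal.
But their sum is $2$.
\end{proof}

The third example shows that the bound on the denominators in Theorem~\ref{thm:slack} must depend on the slack.
The exponent $6$ of the logarithm cannot be replaced by any number below $1/2$.

\begin{proposition}
\label{prop:tiny}
For every $d\geq100$ there are $17$ infeasible claims whose fractions are at least $1/100$, whose denominators are at least $d$, and whose slack is at least $\exp(-O(d^2\log d))$.
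\end{proposition}
\begin{proof}
Let $l:=\lfloor d/50\rfloor$.
Seven agents claim $(l,d)$ and seven claim $(l,d+1)$. Call them \emph{coarse}.
Their fractions lie between $1/100$ and $1/50$.
Write the sum of these fractions as $1/2-3\alpha$, so that $0.07\leq\alpha\leq0.12$.

Take the $d\times(d+1)$ grid of Lemma~\ref{lem:grid}, and let $U:=6mB$.
Then $\alpha U$ is an integer and $\log U=O(d^2\log d)$.
The other three agents claim
\begin{align*}
(\alpha U,\;U+1),\qquad(3\alpha U,\;U-1),\qquad(U/2-\alpha U-1,\;U-2).
\end{align*}
The slack is
\begin{align*}
\sigma=\frac\alpha{U+1}-\frac{3\alpha}{U-1}+\frac{2\alpha}{U-2}=\frac{6\alpha}{(U+1)(U-1)(U-2)} .
\end{align*}

Let $\M$ consist of the grid, $U-3$ \emph{units} worth $1$, $3(U-2)$ \emph{coins} worth $\frac1{U-1}$, and $3(U-2)$ \emph{grains} worth $\frac1{(U-1)(U-2)}$.
Then $V(\M)=U+1$.
The whole grid can serve as a unit, $U-2$ grains can serve as a coin, and $U-1$ coins can serve as a unit.
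So $\M$ has all the following partitions into equal parts:
\begin{itemize}
\item $U-2$ parts, each with a unit, three coins and three grains;
\item $U-1$ parts, each with a unit and two coins;
\item $U+1$ parts, each a unit;
\item $d$ parts, each with $U/d$ units and a slice, and similarly $d+1$ parts.
\end{itemize}
Thus an agent with fraction $f$ demands $f(U+1)$.
If all demands are met, each is exceeded by at most $\beta:=\sigma(U+1)<\frac1{U(U-1)}$.

The grid, the coins and the grains are worth $4$ in total, so at most three agents get more than $1$ from them.
At most three agents get grains worth more than $\frac3{4(U-1)}$.
Hence some coarse agent of each kind does neither.

Consider such an agent, with fraction $f$.
Since $fU$ is an integer, her grid items, coins and grains are worth between $f$ and $f+\beta$.
Let her grid items be worth $f-w$, and her coins and grains $y$, so that $w\leq y\leq w+\beta$.
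The number $w$ is a multiple of $1/U$ and is at least $-\beta$, so $0\leq w\leq1/50$.
If $w>0$ then $w\geq1/U>\beta(U-1)$, and therefore
\begin{align*}
wU-w\leq(U-1)y<wU .
\end{align*}
The fractional part of $(U-1)y$ is then at least $1-w>3/4$.
This is impossible, since it comes only from her grains.

So $w=0$. One agent has grid items worth exactly $l/d$, and another has grid items worth exactly $l/(d+1)$.
By Lemma~\ref{lem:grid}(c) both sets are unions of parallel slices.
Since $d$ and $d+1$ are coprime, their directions differ, so the sets intersect.
\end{proof}

The last example shows that Theorem~\ref{thm:slack} does not extend to different valuations.
Here each agent computes her share by her own valuation.

\begin{proposition}
\label{prop:different}
For every positive multiple $d$ of $100$, there are six agents with two different additive valuations, and claims that no allocation satisfies, such that the fractions are at least $1/8$, the denominators are at least $d$, and the slack is at least $1/(200d^2)$.
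\end{proposition}
\begin{proof}
There are $U:=2d^2-1$ units, $d$ of which are \emph{marked}, and some \emph{sand}.
The sand consists of finitely many equal grains, fine enough for the partitions below.
For a bundle $X$, let $u(X)$ be its number of units.
Let $y(X)$ be its fraction of the sand minus its fraction of the marked units.

Two agents of type A value $X$ at $u(X)+\rho\,y(X)$, where $\rho:=1.05$.
Three agents of type B and one of type C value it at $u(X)+y(X)$.
Everyone values $\M$ at $U$.

Type A claims $(d/5,\,d)$, with fraction $a:=1/5$.
Type B claims $(13d/100,\,d+1)$, with a fraction $b\in(0.128,0.13)$.
Define the integers
\begin{align*}
n_A:=a(U+1),\qquad n_B:=b(U-1),\qquad n_C:=U-2n_A-3n_B\geq U/5 .
\end{align*}
Type C claims $(n_C,U)$. The slack is $(2a-3b)/U>1/(200d^2)$.

Every agent has a partition into equal parts.
It suffices to place the units so that no part is worth more than $U$ divided by the number of parts, and then to fill up with sand.
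Type A makes one part of $2d-1$ units and $d-1$ parts of $2d$ units, with one marked unit in each.
Type B makes one part of $2d-1$ units, including all the marked ones, and $d$ parts of $2d-2$ units.
Type C puts one unit in each part.
So the demands are $aU=n_A-a$, $bU=n_B+b$ and $n_C$.

Suppose they are all met.
Let $\Delta_i$ be $u(X_i)$ minus $n_A$, $n_B$ or $n_C$, according to the type of $i$.
Then $\sum_i\Delta_i=0$, $\sum_iy(X_i)=0$, and
\begin{align*}
y(X_i)\geq
\begin{cases}
(-a-\Delta_i)/\rho&\text{for type A,}\\
b-\Delta_i&\text{for type B,}\\
-\Delta_i&\text{for type C.}
\end{cases}
\end{align*}
Let $\Delta_A$ be the sum of the $\Delta_i$ of type A.
Adding the six inequalities gives $0\geq3b-2a/\rho+(1-1/\rho)\Delta_A$.
Since $3b>2a/\rho$, some agent of type A has $\Delta_i<0$.

Any agent with $\Delta_i<0$ needs at least a $0.76|\Delta_i|$ fraction of the sand.
So this agent has $\Delta_i=-1$, one other agent has $\Delta_i=1$, and the rest have $\Delta_i=0$.
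In particular, two agents of type B need a $b$ fraction of the sand each.
But $0.76+2b>1$.
\end{proof}

Proposition~\ref{prop:different} concerns specially chosen claims.
It remains open whether agents with \emph{different} additive valuations and small items have an OMMS-fair allocation for almost all entitlements.
We also do not know the smallest number of agents for which the phenomenon of Proposition~\ref{prop:open} occurs.

\section{Related Work}
This paper dealt with \emph{identical valuations} and \emph{different entitlements}, the setting in which \citet{sh19} and \citet{css22} posed the existence question.
\citet{bef21} call the OMMS the \emph{pessimistic share}, and study the weakly larger AnyPrice share.
They prove that two additive agents can always get their AnyPrice shares, and that any number can get $3/5$ of them.
The full AnyPrice share can be unattainable with identical valuations and equal entitlements, where the OMMS is always attainable, so that impossibility did not decide the question.
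Allocations that are proportional up to one item exist for all entitlements \citep{ams20}.
With small items they approximate the OMMS well, whereas Theorem~\ref{thm:main} attains it exactly.

The idea of escaping impossibility through generic entitlements comes from work on competitive equilibrium \citep{budish11,bnt21,sh20}.
Every competitive equilibrium is OMMS-fair \citep{bnt21}. Our proofs do not use equilibria.

With \emph{equal entitlements} and \emph{different} additive valuations, the $1$-out-of-$n$ MMS may be unattainable \citep{kpw18}.
\citet{hss22} attain the $l$-out-of-$\lfloor(l+\frac12)n\rfloor$ MMS.
For $l=1$, the number of parts was reduced to $4\lceil n/3\rceil$ by \citet{agst24}, to $n+O(\sqrt{n\log n})$ by \citet{eg26}, and to $n+O(\log^2n)$ by \citet{fg26}.
\citet{farhat26} shows that $n+O(1)$ parts do not suffice.
In all these guarantees the agents use the same denominator $d$, and the slack is at least $1/d$.

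Several of our tools adapt known ideas.
The grids of Lemma~\ref{lem:grid} follow the perturbed arrays of \citet{pw14} and \citet{kpw18}.
The estimate inside Lemma~\ref{lem:almost} is a form of the bound of \citet{frankl78} on $k$-intersecting families; we included a proof for completeness.
The injection in Lemma~\ref{lem:rigid} is modeled on the encoding arguments of \citet{alwz21} and \citet{pp24}.
Setting aside a small random reserve to deal with leftovers is the absorbing method of \citet{rrs06}.

\end{document}
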